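# A fourth-root law for the penalty weight in constrained robust Bayesian optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Expensive design problems with worst-case constraints can be solved by Bayesian optimization with an exact penalty. The known regret bounds for this approach grow linearly in the penalty weight $\rho$, which is usually large. This article determines the best possible dependence on $\rho$. Consider Gaussian process priors with information gain $\gamma$ that leave the overall level of the constraints uncertain. For $1\le\rho\le T/\gamma$, the optimal expected penalty-based robust-regret over $T$ evaluations is, for the worst such prior and up to logarithmic factors,

$$\min\{\rho^{1/4},\gamma^{1/2}\}\sqrt{\gamma T}+\rho\gamma .$$

We also obtain the sharp dependence on how uncertain the level is, and the tradeoff curve between objective regret and constraint violation. The upper bounds require no convexity, constraint qualification, or feasible starting design. The lower bounds apply to every algorithm.

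**KEYWORDS:** exact penalty functions, experimental design, Gaussian processes, regret lower bounds, robust Bayesian optimization

## 1 | INTRODUCTION

An engineering design must usually meet its specifications for every disturbance in some set. When the model is an expensive black box, those specifications are learned from experiments, and some of the experiments will be run at designs that violate them. A basic question is how much violation this learning requires, and how much performance must be given up to avoid it.

Bayesian optimization (BO) with Gaussian process (GP) models has regret $\tilde O(\sqrt{\gamma T})$ after $T$ evaluations, where $\gamma$ is the maximum information gain [2]. Similar guarantees hold for unconstrained min–max problems [3–5]. Kudva, Sorourifar and Paulson [1] added worst-case constraints through an exact penalty, building on Ref. [6]. They measure their algorithm, CARBO, by a penalty-based robust-regret that charges $\rho$ per unit of violation, and they bound it by $\tilde O(\rho\sqrt{\gamma T})$. They suggest weights of $10^3$ to $10^5$, and leave the effect of the weight on the convergence rate to future work.

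Other work on unknown constraints does not settle this question. Optimistic methods bound both regret and violation by terms of order at least $\sqrt T$ [7–9], which again gives a bound linear in $\rho$. Primal–dual methods obtain smaller violation under a Slater condition, but let slack in one round cancel violation in another [10,11]. Safe methods avoid violations, but need a known safe start. They must also restrict the comparison to reachable designs [12], assume that the safe seed spans the feature space [13], or impose convexity-type structure [14]. Gangrade, Chen and Saligrama [15] study the tradeoff itself for linear programs. They show that regret or violation must be $\Omega(\sqrt T)$, and attain polylogarithmic regret with $\tilde O(\sqrt T)$ violation.

In this article, we determine the optimal penalty-based robust-regret up to logarithmic factors. One further parameter enters: a bound $L$ on the prior density of the overall constraint level. It is a constant for any fixed squared exponential or Matérn prior. For $1\le L\le\rho$ and $L\rho\gamma\le T$, the answer is

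$$\min\{L^{3/4}\rho^{1/4},\,L\gamma^{1/2}\}\sqrt{\gamma T}+L\rho\gamma .$$

For $\rho\le L$ it is $\rho\sqrt{\gamma T}$ (Theorem 2). Thus the linear bound of Ref. [1] is optimal up to $\rho\approx L$. Beyond that point the coefficient of $\sqrt{\gamma T}$ grows as a fourth root, and at $\rho\approx L\gamma^2$ it stops growing. For constant $L$, objective regret $r$ goes with violation $\gamma+(\gamma T)^2/r^3$ until $r\approx\gamma\sqrt T$, where the second term disappears (Corollary 1).

The main idea is that designs already certified as feasible carry almost all the information needed to assess the uncertified ones. We prove this by averaging a monotone measure of information over two sublevel thresholds at once. Several ingredients are borrowed. Batched elimination follows Refs. [5,16], and the link between log-determinants and predictive variance is due to Kiefer and Wolfowitz [17]. Learning from safe points that span the feature space appears in Ref. [13], where spanning is an assumption. Averaging over the right-hand side underlies Clarke's generic calmness [18], and related arguments are used in smoothed analysis [19].

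Section 2 states the problem and Section 3 gives the algorithm. Section 4 proves the upper and lower bounds. Section 5 treats continuous domains and other practical matters, Section 6 works out two examples, and Section 7 concludes.

## 2 | PROBLEM FORMULATION

We consider the problem of Ref. [1],

$$\min_{\theta\in\Theta}F(\theta)\quad\text{s.t.}\quad G_i(\theta)\le0,\quad i=1,\dots,m, \tag{1}$$

where $F(\theta)=\max_{w\in\mathcal W(\theta)}f(\theta,w)$ and $G_i(\theta)=\max_{w\in\mathcal W(\theta)}g_i(\theta,w)$. The functions in $\mathcal F=\{f,g_1,\dots,g_m\}$ are unknown. The nonempty sets $\mathcal W(\theta)$ are known and may depend on $\theta$ in any way. The set $\mathcal X=\{(\theta,w):\theta\in\Theta,\ w\in\mathcal W(\theta)\}$ is finite until Section 5.1.

At each of $T\ge2$ iterations, a possibly randomized algorithm selects an *experiment* $z_t=(\theta_t,w_t,v_t)\in\mathcal X\times\mathcal F$. It observes $v_t(\theta_t,w_t)$ plus independent standard normal noise. With $F^\star$ the optimal value of (1) and $a^+=\max\{a,0\}$, define

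$$R_T=\sum_{t=1}^T(F(\theta_t)-F^\star)^+,\qquad V_T=\sum_{t=1}^T\sum_{i=1}^mG_i(\theta_t)^+,$$

$$R_{EP,T}(\rho)=\sum_{t=1}^T(F(\theta_t)-F^\star)+\rho V_T\ \le\ R_T+\rho V_T. \tag{2}$$

The quantity $R_{EP,T}(\rho)$ is the cumulative penalty-based robust-regret of Ref. [1]. A prior may produce an infeasible problem, and on that event we set all three quantities to zero. Expectations include the prior. We write $\lesssim$ for inequality up to an absolute constant, and $\tilde O$ hides powers of $\log T$.

The following assumption takes the place of a constraint qualification.

**Assumption 1.** *(Uncertain Constraint Level) There are known functions $h_i\ge1$ on $\mathcal X$ and a known constant $L$ with the following property. Put*

$$G(\theta)=\max_i\max_{w\in\mathcal W(\theta)}g_i(\theta,w)/h_i(\theta,w).$$

*There is a real random variable $b$ whose conditional law, given the functions $F$ and $G+b$, has a density bounded by $L$.*

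A design is feasible exactly when $G(\theta)\le0$. Moreover, $\sum_iG_i^+\le MG^+$, where $M=\sum_i\max_{\mathcal X}h_i\ge m$. Lemma 1 below shows that the usual GP priors satisfy Assumption 1.

## 3 | PRICED BATCH ELIMINATION

We first collect the facts about GP regression that we need. We then describe how one batch of experiments is chosen, and finally state the algorithm.

### 3.1 | Gaussian process regression

Each $v\in\mathcal F$ has a known kernel $k_v$. Together these form a block-diagonal kernel $k$ on experiments. For a finite multiset $S$ of experiments with Gram matrix $\mathbf K_S$, put

$$I(S)=\log\det(\mathbf I+\mathbf K_S),\qquad \sigma_S^2(z)=k(z,z)-\mathbf k_S(z)^\top(\mathbf I+\mathbf K_S)^{-1}\mathbf k_S(z).$$

The function $I$ is subadditive, and the Schur complement formula gives

$$I(S\cup\{n\text{ copies of }z\})=I(S)+\log(1+n\sigma_S^2(z)). \tag{3}$$

Throughout, $\gamma\ge1$ is a known upper bound on $\max_{|S|\le T}I(S)$, which is twice the maximum information gain.

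**Assumption 2.** *(Confidence Bounds) There are a known $B\ge1$ and an estimation rule such that $\mathbb E\max_v\|v\|_\infty^2\le B^2$ and the following holds. Suppose at most $T$ experiments are made in batches, each batch being fixed before it is run. Then, on an event $\mathcal E$ of probability at least $1-T^{-2}$, we have $\max_v\|v\|_\infty\le B$, and the estimates after every completed batch $S$ satisfy*

$$|\hat v(x)-v(x)|\le B\big(\sigma_S(x,v)+T^{-1}\big)\quad\text{for all }x\in\mathcal X,\ v\in\mathcal F.$$

We clip all estimates to $[-B,B]$, which preserves these bounds.

**Lemma 1.** *(GP Priors) Let the functions in $\mathcal F$ be independent GPs with means in $[-1,1]$ and variances at most 2. Suppose there are at most $n$ distinct random variables $v(x)-\mathbb Ev(x)$. Then Assumption 2 holds with $B\lesssim\sqrt{\log(nT)}$.*

*If each $h_i\ge1$ lies in the reproducing kernel Hilbert space (RKHS) of $k_{g_i}$ and $\sum_i\|h_i\|^2\le L^2$, then Assumption 1 holds.*

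*Proof.* Use the posterior mean given all data. After $t$ observations its error is conditionally centered normal, with variance at most $\sigma_S^2$ whenever the data contain $S$. A union bound over the $n$ variables and $t=0,\dots,T$ gives $\mathcal E$. The moment bound is the usual bound for a maximum of $n$ Gaussian variables.

Let $\|h\|^2=\sum_i\|h_i\|^2$. There is a centered linear functional $Y$ of $(g_1,\dots,g_m)$ with variance $\|h\|^2$ and $\operatorname{Cov}(Y,g_i(x))=h_i(x)$. Put $b=-Y/\|h\|^2$. Then $b$ is uncorrelated with $f$ and with every $g_i+bh_i$, so it is independent of them. These functions determine $F$ and $G+b$. The density of $b$ is at most $\|h\|/\sqrt{2\pi}\le L$. ∎

For a kernel with strictly positive values, one can take $h_i=k_{g_i}(\cdot,x_0)/\min_xk_{g_i}(x,x_0)$ for any point $x_0$.

### 3.2 | Experimental design with a surcharge

Fix a price $\lambda\in[2\gamma/T,1]$ per experiment. For $C\subseteq\Theta$, say that $S$ is *on* $C$ if all its designs belong to $C$. Define the *information profit*

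$$\Phi_\lambda(C)=\max_{S\text{ on }C}\{I(S)-\lambda|S|\}.$$

If $|S|>T$, subadditivity gives $I(S)\le\gamma\lceil|S|/T\rceil<\lambda|S|$. Hence

$$I(S)\ge\lambda|S|\quad\Longrightarrow\quad |S|\le T\ \text{ and }\ |S|\le\gamma/\lambda. \tag{4}$$

In particular, the maximum exists, $0\le\Phi_\lambda\le\gamma$, and $\Phi_\lambda$ is monotone under inclusion.

Let $A\subseteq C$ and put $\Delta=\Phi_\lambda(C)-\Phi_\lambda(A)$. In the algorithm, $A$ will consist of the candidates certified as feasible. Write $\operatorname{out}(S)$ for the number of experiments in $S$ whose design lies outside $A$. The batch $S_\lambda(A,C)$ is chosen as follows.

- If $\Delta\le1$, it is a multiset on $A$ that attains $\Phi_\lambda(A)$.
- If $\Delta>1$, it maximizes $I(S)-\lambda|S|-\lambda\operatorname{out}(S)$ over multisets on $C$.

**Lemma 2.** *(Batch Design) The batch $S=S_\lambda(A,C)$ satisfies $|S|\le\gamma/\lambda$ and $\operatorname{out}(S)\le\Delta\,\mathbf 1\{\Delta>1\}/\lambda$. Every experiment $z$ with design in $C$ has $\sigma_S^2(z)\le20\lambda$.*

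*Proof.* The size bound follows from (4) in both cases.

Suppose $\Delta\le1$, so that $\operatorname{out}(S)=0$. Add $\lceil1/\lambda\rceil$ copies of $z$ to $S$, at a price of at most 2. By (3),

$$\Phi_\lambda(C)\ge\Phi_\lambda(A)+\log(1+\sigma_S^2(z)/\lambda)-2.$$

Thus $\sigma_S^2(z)\le(e^3-1)\lambda\le20\lambda$.

Suppose $\Delta>1$. Comparing $S$ with an optimal multiset on $A$ gives

$$\Phi_\lambda(A)\le I(S)-\lambda|S|-\lambda\operatorname{out}(S)\le\Phi_\lambda(C)-\lambda\operatorname{out}(S),$$

which bounds $\operatorname{out}(S)$. Adding one copy of $z$ cannot improve $S$, so $\log(1+\sigma_S^2(z))\le2\lambda$. Hence $\sigma_S^2(z)\le(e^2-1)\lambda$. ∎

### 3.3 | Overview of the algorithm

Set

$$H=\max\{1,LB\},\qquad u_j=B2^{-j},\qquad\lambda_j=4^{-j}/100.$$

For $x\ge1$, let $\kappa(x)$ be the least integer $j\ge0$ with $4^j>T/(200x\gamma)$. Then

$$T2^{-\kappa(x)}\lesssim\sqrt{x\gamma T},\qquad\sum_{j<\kappa(x)}2^j\lesssim\sqrt{T/(x\gamma)}. \tag{5}$$

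Put $j_{\max}=\kappa(1)$. We have $j_{\max}+1\lesssim\log T$, and $\lambda_j\ge2\gamma/T$ for $j<j_{\max}$.

---

**ALGORITHM 1. Priced batch elimination**

In *fixed mode*, a number $J\ge1$ is given and $j_0=\kappa(J)$. In *doubling mode*, $J$ starts at 1 and $j_0=\kappa(\gamma)$. The algorithm halts as soon as $T$ experiments have been made.

A *run* starts with $C_{-1}=\Theta$ and $\hat F_0=\hat G_0=0$. It performs the following steps in phases $j=0,\dots,j_{\max}$.

1. **Certify.** Let $P_j=\{\theta\in C_{j-1}:\hat G_j(\theta)\le-2u_j\}$. The *incumbent* is a design minimizing $\hat F_{j'}(\theta)+u_{j'}$ over $j'\le j$ and $\theta\in P_{j'}$. Let $U_j$ be the smaller of this minimum and $B$. If all these sets are empty, there is no incumbent and $U_j=B$.

2. **Eliminate.** Let $r_j=HJu_j$, and draw $c_j$ uniformly from $[U_j+2r_j,\,U_j+3r_j]$. Put
$$C_j=\{\theta\in C_{j-1}:\hat G_j(\theta)\le u_j,\ \hat F_j(\theta)\le c_j\},\qquad A_j=C_j\cap P_j.$$
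Call the phase *open* if $c_j\ge B+u_j$, and *capped* otherwise.

3. **Commit.** If $j\ge j_0$ and there is an incumbent, use it for all remaining iterations. Otherwise, if $C_j=\emptyset$, declare infeasibility and use any design from then on. Otherwise, if $j=j_{\max}$, use any member of $C_j$ for all remaining iterations.

4. **Test.** Let $\Delta_j=\Phi_{\lambda_j}(C_j)-\Phi_{\lambda_j}(A_j)$. In doubling mode, if the phase is capped and $\Delta_j>1$, double $J$ and start a new run.

5. **Sample.** Run the batch $S_{\lambda_j}(A_j,C_j)$. Define $\hat F_{j+1}$ and $\hat G_{j+1}$ by substituting the resulting estimates into $F$ and $G$.

---

The parameter $J$ keeps designs that are already known to be suboptimal. Sampling them costs objective value, but it supplies information that would otherwise have to come from uncertified designs.

## 4 | THEORETICAL GUARANTEES

We first show that the certified designs lose little information on average. This yields the upper bounds. We then construct priors on which no algorithm does better, and combine the two results.

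### 4.1 | Averaging over sublevel sets

Define

$$Q(a,c)=\{\theta:G(\theta)\le a,\ F(\theta)\le c\}.$$

Let $\phi(a)$ be $\min\{F(\theta):G(\theta)\le a\}$ clipped to $[-B,B]$, with $\min\emptyset=+\infty$. On $\mathcal E$, a feasible problem has $F^\star=\phi(0)$.

**Lemma 3.** *(Invariants) On $\mathcal E$, every phase of every run has the following properties.*

1. *$Q(0,c_j-u_j)\subseteq C_j\subseteq Q(2u_j,c_j+u_j)$ and $Q(-3u_j,c_j-u_j)\subseteq A_j$.*
2. *$G\le-u_j$ on $P_j$. The incumbent is feasible and has $F\le U_j$.*
3. *$U_j\le\phi(-3u_j)+2u_j$.*
4. *If there is no incumbent, the phase is open and $\min G>-3u_j$.*
5. *If (1) is feasible, then $C_j\ne\emptyset$.*

*Proof.* The estimates $\hat F_j$ and $\hat G_j$ are within $u_j$ of $F$ and $G$ on $C_{j-1}$. This is clear for $j=0$. After batch $j$, Lemma 2 and Assumption 2 bound the error on $C_j$ by

$$B(\sqrt{20\lambda_j}+T^{-1})\le5B\sqrt{\lambda_j}=u_{j+1}.$$

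Here we used $T^{-1}\le\lambda_j/2$ and $h_i\ge1$. Property 2 and the inclusion $C_j\subseteq Q(2u_j,c_j+u_j)$ follow.

Since $U_j\le U_{j-1}$, we have $c_{j-1}-c_j\ge4r_j-3r_j\ge u_j$. So $c_j-u_j$ is nonincreasing in $j$. By induction, a member of $Q(0,c_j-u_j)$ belongs to $C_{j-1}$, and it passes both tests in Step 2. If it also has $G\le-3u_j$, it belongs to $P_j$. This proves Property 1.

For Property 3, we may assume that some $\theta$ minimizes $F$ subject to $G\le-3u_j$, since otherwise $\phi(-3u_j)=B$. If $\theta\in C_{j-1}$, then $\theta\in P_j$ and $U_j\le F(\theta)+2u_j$. If not, Property 1 gives $F(\theta)>c_{j-1}-u_{j-1}\ge U_j$.

Without an incumbent, $U_j=B$ and $A_j=\emptyset$, so Property 4 follows from Property 1. Finally, a feasible problem has $F^\star\le U_j\le c_j-u_j$, so its solutions lie in $C_j$. ∎

**Lemma 4.** *(Average Information Loss) Fix $J$ and $j<j_{\max}$. Set $\Delta_j=0$ if the run with parameter $J$ does not reach Step 4 of phase $j$. Then*

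$$\mathbb E[\Delta_j;\ \mathcal E,\text{ open}]\le5H\gamma2^{-j},\qquad\mathbb E[\Delta_j;\ \mathcal E,\text{ capped}]\le17\gamma/J. \tag{6}$$

*In addition, for all $a'<a$,*

$$\mathbb E[\phi(a')-\phi(a)]\le2H(a-a'),\qquad\mathbb P\{a'<\min G\le a\}\le L(a-a'). \tag{7}$$

*Proof.* A monotone function $\psi$ with values in an interval of length $\Gamma$ satisfies

$$\int_{\mathbb R}|\psi(x+a)-\psi(x+a')|\,dx\le\Gamma(a-a'). \tag{8}$$

Condition on $F$ and $G+b$. The set $\{G\le a\}=\{G+b\le b+a\}$ is then an increasing function of $b+a$ alone, and $b$ has density at most $L$. Applying (8) with $\Gamma=2B$ and with $\Gamma=1$ gives (7).

Write $u=u_j$ and $\Lambda(a,c)=\Phi_{\lambda_j}(Q(a,c))$. This function is nondecreasing in both arguments and takes values in $[0,\gamma]$. The same reasoning gives, for every deterministic $c\le\infty$,

$$\mathbb E[\Lambda(2u,c)-\Lambda(-3u,c)]\le5L\gamma u. \tag{9}$$

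By Lemma 3, on $\mathcal E$ we have $\Delta_j\le Y(c_j)$, where

$$Y(c)=\Lambda(2u,c+u)-\Lambda(-3u,c-u)\ge0.$$

In an open phase $F\le B\le c_j-u$ on $\mathcal E$, so $Y(c_j)=Y(\infty)$. The first bound in (6) is then (9).

In a capped phase $c_j\in[-B,2B]$. The function $Y$ depends only on the unknown functions. Given those functions and the history before the draw, $c_j$ has density at most $1/r_j$. Therefore

$$\mathbb E[\Delta_j;\ \mathcal E,\text{ capped}]\le\frac1{r_j}\,\mathbb E\int_{-B}^{2B}Y(c)\,dc.$$

Split the integrand as

$$Y(c)=[\Lambda(2u,c+u)-\Lambda(-3u,c+u)]+[\Lambda(-3u,c+u)-\Lambda(-3u,c-u)].$$

By (9), the first bracket has expected integral at most $15BL\gamma u$. By (8), the second has integral at most $2\gamma u$. The total is at most $17H\gamma u$, and $r_j=HJu$. ∎

### 4.2 | Upper bounds on regret and violation

**Theorem 1.** *(Regret and Violation Upper Bounds) Let Assumptions 1 and 2 hold. In fixed mode, for every $J\ge1$,*

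$$\mathbb ER_T\lesssim BH\sqrt{J\gamma T},\qquad\mathbb EV_T\lesssim MB\big(J^{-3/2}\sqrt{\gamma T}+H\gamma\log T\big). \tag{10}$$

*In doubling mode,*

$$\mathbb ER_T\lesssim BH\gamma\sqrt T\log^2T,\qquad\mathbb EV_T\lesssim MBH\gamma\log^2T. \tag{11}$$

*Proof.* By Cauchy–Schwarz, $\mathbb E[\max_v\|v\|_\infty;\mathcal E^c]\le B/T$. So $\mathcal E^c$ contributes at most $2B$ to $\mathbb ER_T$ and $mB$ to $\mathbb EV_T$. From here on we count only contributions from feasible problems on $\mathcal E$. By Lemma 3, infeasibility is then never declared.

*Runs.* A phase $j\ge j_0$ reaches Step 4 only without an incumbent, so it is open. Hence restarts and capped batches occur only for $j<j_0$, and at most one run reaches phase $j_0$.

A restart requires $-B+2r_j\le c_j<B+u_j$. This implies $r_j<2B$, and so $J<2^{j+1}\le2^{j_{\max}}$. Thus doubling mode makes at most $j_{\max}+1$ runs.

Let $p_J$ be the probability that $\mathcal E$ holds and the run with parameter $J$ starts. In doubling mode, Markov's inequality and (6) give $p_{2J}\le17\gamma j_{\max}/J$. Including the first run, we obtain

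$$Jp_J\lesssim\gamma\log T. \tag{12}$$

*Violation.* Designs in $A_j$ are feasible, and each design in $C_j$ has violation at most $2Mu_j$. By Lemma 2, batch $j$ has total violation at most

$$2Mu_j\,\frac{\Delta_j}{\lambda_j}\mathbf 1\{\Delta_j>1\}=200MB\,2^j\Delta_j\mathbf 1\{\Delta_j>1\}.$$

By (6), the open case contributes $O(MBH\gamma)$ in expectation for each pair $(J,j)$. There are $O(\log T)$ such pairs in fixed mode and $O(\log^2T)$ in doubling mode.

Capped batches cause no violation in doubling mode, because they are run only if $\Delta_j\le1$. In fixed mode, (5) and (6) bound their expected contribution by a constant times

$$\frac{MB\gamma}J\sum_{j<j_0}2^j\lesssim MBJ^{-3/2}\sqrt{\gamma T}.$$

Committing to an incumbent causes no violation. Committing without one requires $-3u_{j_{\max}}<\min G\le0$. By (7), its expected violation is at most

$$2Mu_{j_{\max}}T\cdot3Lu_{j_{\max}}\lesssim MBH\gamma.$$

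This proves both violation bounds.

*Regret.* Put $X_j=\phi(-3u_j)-\phi(0)\ge0$, so that $\mathbb EX_j\le6Hu_j$ by (7). By Lemma 3, each $\theta\in C_j$ satisfies

$$F(\theta)-F^\star\le U_j+3r_j+u_j-\phi(0)\le X_j+6HJu_j.$$

Batch $j$ has at most $100\gamma4^j$ experiments. The expected regret from phases $j<j_0$ of the run with parameter $J$ is therefore at most a constant times

$$BH\gamma(1+Jp_J)\sum_{j<j_0}2^j. \tag{13}$$

From phase $j_0$ onward, every iteration has regret at most $X_{j_0}+2u_{j_0}$. If there is an incumbent in phase $j_0$, this follows from Properties 2 and 3 of Lemma 3. If there is none, Property 4 gives $\phi(-3u_{j_0})=B$, and the bound holds for every design. These iterations contribute $O(BHT2^{-j_0})$ in expectation.

In fixed mode, apply (5) with $x=J$ to obtain (10). In doubling mode, sum (13) over the $O(\log T)$ runs, use (12), and apply (5) with $x=\gamma$. ∎

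### 4.3 | Lower bound on penalty-based robust-regret

The hard problems have a ladder of operating levels. A higher level improves the objective and uses up constraint margin. At each level, the right settings against $q$ disturbance scenarios must be learned. We arrange that nearby levels are uncorrelated in this respect and distant levels are only weakly correlated.

**Lemma 5.** *(Locally Orthogonal Features) For integers $N,J\ge1$, there are unit vectors $a_0,\dots,a_N\in\mathbb R^{2J}$ such that*

$$\langle a_\ell,a_{\ell'}\rangle^2\le\frac{2\log(2N+2)}{J^2}\,|\ell-\ell'|\qquad(\ell\ne\ell').$$

*Proof.* Choose the vectors in order. Take a $J$-dimensional subspace orthogonal to the preceding $J$ vectors (or to all of them, if there are fewer), and let $a$ be uniform on its unit sphere. For a unit vector $y$, the spherical cap bound [20] gives $\mathbb P\{\langle a,y\rangle^2>s\}\le2e^{-Js/2}$.

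With $s=2\log(2N+2)/J$, a union bound shows that some $a$ has squared inner product at most $s$ with every earlier vector. Choose that $a$. Inner products then vanish for $0<|\ell-\ell'|\le J$. For larger distances, $s\le s|\ell-\ell'|/J$. ∎

Fix integers $N\ge8$ and $q\ge1$, and numbers $\omega\in(0,1]$ and $1\le L\le\rho$. Let $a_0,\dots,a_N\in\mathbb R^d$ be unit vectors with $\langle a_\ell,a_{\ell'}\rangle^2\le\eta|\ell-\ell'|$ for $\ell\ne\ell'$.

A design is a pair $\theta=(\ell,e)\in\{0,\dots,N\}\times\{\pm1\}^q$, and $\mathcal W=\{0,\dots,q\}$. Let $b\sim\mathcal N(0,1)$ and $\xi_1,\dots,\xi_q\sim\mathcal N(0,\mathbf I_d)$ be independent. Put $\zeta_{\ell w}=\langle a_\ell,\xi_w\rangle$ and

$$f(\theta,w)=-\frac{\omega\ell}{4N},\qquad g(\theta,w)=\frac1L\Big(\frac\ell N-b+\frac8Ne_w\zeta_{\ell w}\Big), \tag{14}$$

where the last term is omitted for $w=0$. This is a GP prior with one constraint and a known objective.

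**Lemma 6.** *(Cost of Information) Suppose that*

$$2^{17}\omega T\le q(LN)^2\min\{\rho/L,\ \omega/\eta\}, \tag{15}$$

*with $\omega/0=\infty$. Then every algorithm has $\mathbb ER_{EP,T}(\rho)\ge\omega T/(24N)$ under the prior (14).*

*Proof.* If $b<0$, the problem is infeasible. If $b\ge1$, the top level contains a feasible design, so the regret is nonnegative. Since $\mathbb P\{0\le b<1\}>1/3$, it suffices to prove the bound $\omega T/(8N)$ for each fixed $b\in[0,1)$. We reveal $b$ to the algorithm and condition on its internal randomness.

Let $\ell^\star=\lfloor Nb\rfloor$. Scenario 0 makes all higher levels infeasible. Level $\ell^\star$ is feasible with suitable signs $e$, so it is optimal. Call $\ell^\star$ and $\ell^\star+1$ the *target levels*. Let $\ell_t$ be the level used at iteration $t$, and put

$$\iota_t=\langle a_{\ell_t},a_{\ell^\star}\rangle^2+\langle a_{\ell_t},a_{\ell^\star+1}\rangle^2.$$

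*Information needed.* After $t$ observations, $\zeta_{\ell w}$ has a normal posterior, with mean $\mu_{\ell w,t}$ and variance $s_{\ell w,t}^2\le1$. Summing over the two target levels and $w=1,\dots,q$, define

$$Z_t=\sum_{\ell,w}\big(\mu_{\ell w,t}^2+1-s_{\ell w,t}^2\big).$$

Let $\tau$ be the first time that $Z_t\ge q/100$, or $T$ if there is none. Put $\pi=\mathbb P\{\tau<T\}$.

The posterior precision matrix of $\xi_w$ at time $\tau$ is

$$\mathbf P_w=\mathbf I_d+\frac{64}{(LN)^2}\sum a_{\ell_t}a_{\ell_t}^\top,$$

where the sum is over the times $t\le\tau$ at which $g$ was evaluated in scenario $w$. For a unit vector $a$, we have $1-a^\top\mathbf P_w^{-1}a\le a^\top\mathbf P_wa-1$. Optional stopping gives $\mathbb E[\mu_{\ell w,\tau}^2+s_{\ell w,\tau}^2]=1$. Consequently,

$$\frac{\pi q}{100}\le\mathbb EZ_\tau=2\,\mathbb E\sum_{\ell,w}(1-s_{\ell w,\tau}^2)\le\frac{128}{(LN)^2}\,\mathbb E\sum_{t\le\tau}\iota_t. \tag{16}$$

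*Price paid.* The regret of iteration $t$ is

$$\varrho_t=\frac{\omega(\ell^\star-\ell_t)}{4N}+\rho\,G_1(\theta_t)^+.$$

Suppose first that $\ell_t$ is not a target level, and let $\delta_t=|\ell_t-\ell^\star|\ge1$. Then $\iota_t\le3\eta\delta_t$ and $\varrho_t\ge\omega\delta_t/(4N)$. The latter is immediate below $\ell^\star$. Above $\ell^\star+1$, it follows from $LG_1(\theta_t)\ge(\delta_t-1)/N\ge\delta_t/(2N)$ and $\rho\ge L$.

Suppose next that $\ell_t$ is a target level. Then $\iota_t\le2$ and $\varrho_t\ge-\omega/(4N)$. If $t\le\tau$, then $Z_{t-1}<q/100$. Some scenario $w\ge1$ at this level therefore has $|\mu|<0.1$ and $s^2>0.99$ at time $t-1$. For either sign $e_w$, the conditional expectation of $(e_w\zeta_{\ell_tw})^+$ is at least $s/\sqrt{2\pi}-|\mu|>1/4$. Scenarios 0 and $w$ give

$$LG_1(\theta_t)\ge-\frac1N+\frac8N(e_w\zeta_{\ell_tw})^+.$$

So the conditional expectation of $\varrho_t$ is at least $\rho/(LN)-\omega/(4N)\ge3\rho/(4LN)$.

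Put $\chi=\min\{\rho/L,\omega/\eta\}/12$. In both cases, on $\{t\le\tau\}$,

$$N\,\mathbb E[\varrho_t\mid\text{first }t-1\text{ observations}]\ge\max\{\omega/4,\ \chi\iota_t\}\ge\frac\omega8+\frac{\chi\iota_t}2.$$

The event $\{t\le\tau\}$ is determined by those observations. After time $\tau$, we still have $N\varrho_t\ge-\omega/4$. Summing over $t$ and using (16),

$$N\,\mathbb E\sum_{t=1}^T\varrho_t\ge\frac{\omega T(1-\pi)}8+\frac{\pi\chi q(LN)^2}{25600}-\frac{\omega T\pi}4.$$

By (15), the middle term is at least $3\omega T\pi/8$. The right-hand side is therefore at least $\omega T/8$. ∎

### 4.4 | Establishing the optimal dependence on the penalty weight

**Definition 1.** *(Prior Class)* For $L\in[1,\infty]$, let $\mathcal P(L,\gamma,T)$ consist of all finite problems (1) with at most $m$ constraints and independent GP priors such that:

- the means lie in $[-1,1]$ and the variances are at most 2;
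- there are at most $T^3$ distinct centered variables $v(x)-\mathbb Ev(x)$;
- $\max_{|S|\le T}I(S)\le\gamma$;
- if $L<\infty$, there are RKHS functions $1\le h_i\le2$ with $\sum_i\|h_i\|^2\le L^2$.

Let $\mathcal R^\star$ be the supremum over this class of $\inf\mathbb ER_{EP,T}(\rho)$. The infimum is over algorithms that know the prior, $\rho$ and $T$.

**Theorem 2.** *(Fourth-Root Law) There are absolute constants $c\in(0,1]$, $C$ and $T_0$ with the following property. Let $T\ge T_0$, $\gamma\ge10\log(1+2T)$, $\rho\ge1$ and $L\in[1,\infty]$. Put $\bar L=\min\{L,\rho\}$ and assume $\bar L\rho\gamma\le T$. Then*

$$\frac{c\,\Psi}{\log^{3/2}T}\le\mathcal R^\star\le Cm\,\Psi\log^3T,$$

*where*

$$\Psi=\bar L\min\big\{(\rho/\bar L)^{1/4},\ \gamma^{1/2}\big\}\sqrt{\gamma T}+\bar L\rho\gamma.$$

*Proof. Upper bound.* Suppose $L\le\rho$. Lemma 1 gives $B\lesssim\sqrt{\log T}$, $H=LB$ and $M\le2m$. If $\rho\le L\gamma^2$, use fixed mode with $J=\sqrt{\rho/L}$. Then

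$$L\sqrt J=\rho J^{-3/2}=L^{3/4}\rho^{1/4},$$

and the claim follows from (2) and (10). If $\rho>L\gamma^2$, use doubling mode and (11).

Suppose $\rho<L$, so that $\Psi\ge\rho\sqrt{\gamma T}$. Here the optimistic argument of Refs. [1,7] suffices. Use the posterior confidence bounds from the proof of Lemma 1. Choose $\theta_t$ to solve (1) with every function replaced by its lower confidence bound, and run the experiment at $\theta_t$ with the largest posterior variance $s_t^2$.

If the confidence bounds hold and (1) is feasible, then $F(\theta_t)-F^\star$ and every $G_i(\theta_t)$ are at most $2Bs_t$. Since $s_t^2\le2$, identity (3) gives $\sum_ts_t^2\le2\sum_t\log(1+s_t^2)\le2\gamma$. Treating $\mathcal E^c$ as in Theorem 1, we obtain $\mathbb ER_{EP,T}(\rho)\lesssim mB\rho\sqrt{\gamma T}$.

*Lower bound.* The class grows with $L$, so we may take $L=\bar L$. Let

$$D=\lfloor\gamma/\log(1+2T)\rfloor-1.$$

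Then $9\le D\le\gamma$ and $D\gtrsim\gamma/\log T$.

The prior (14) has means in $[-1,1]$ and variances at most 2. It has at most $2(N+1)q+2$ distinct centered variables. The constant function $1=\operatorname{Cov}(g(\cdot),-Lb)$ has RKHS norm at most $L$. The kernel has rank at most $dq+1$, so $I(S)\le(dq+1)\log(1+2T)$ for $|S|\le T$. Thus the prior belongs to the class whenever $dq\le D$ and $N\le T$. We make two choices of parameters.

First, take $\omega=1$ and

$$J=\Big\lfloor\min\Big\{\sqrt{\rho/L},\ \frac D2\Big\}\Big\rfloor,\qquad d=2J,\qquad q=\Big\lfloor\frac D{2J}\Big\rfloor,\qquad N=\bigg\lceil\sqrt{\frac{2^{21}T\log T}{L^2JD}}\bigg\rceil.$$

Since $L^2JD\le L\rho\gamma\le T$, the square root exceeds 8. Also $N\le T$ for $T\ge T_0$. Lemma 5 supplies vectors with $\eta=4\log T/J^2$. The minimum in (15) is then $J^2/(4\log T)$, and (15) holds because $q\ge D/(4J)$. Lemma 6 gives

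$$\mathcal R^\star\gtrsim L\sqrt{\frac{JDT}{\log T}}\gtrsim\frac{L\min\{(\rho/L)^{1/4},\gamma^{1/2}\}\sqrt{\gamma T}}{\log^{3/2}T}.$$

Second, take $N=8$ and nine orthonormal vectors, so that $d=9$ and $\eta=0$. Let $q=\lfloor D/9\rfloor$ and $\omega=2^{-11}L\rho q/T\le1$. Then (15) holds with equality, and $\mathcal R^\star\gtrsim L\rho\gamma/\log T$. Averaging the two lower bounds completes the proof. ∎

**Remark 1.** CARBO evaluates every function once per iteration. The lower bound covers that convention too, because (14) has only one unknown function.

Varying $\rho$ now determines the tradeoff between the two costs.

**Corollary 1.** *(Regret–Violation Tradeoff) Fix $m$. Let $T\ge T_0$, $10\log(1+2T)\le\gamma\le T$ and $r\ge\sqrt{\gamma T}$. Put $c_T=c/(2\log^{3/2}T)$. The following hold on $\mathcal P(1,\gamma,T)$.*

1. *Algorithm 1 attains $\mathbb ER_T=\tilde O(r)$ with $\mathbb EV_T=\tilde O(\gamma+(\gamma T)^2/r^3)$. If $r\ge\gamma\sqrt T$, it attains this regret with $\mathbb EV_T=\tilde O(\gamma)$.*
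2. *Suppose $r\le c_TT$, and every prior in the class admits an algorithm with $\mathbb ER_T\le r$ and $\mathbb EV_T\le y$. Then $y\ge c_T\gamma$. If also $r\le c_T\gamma\sqrt T$, then $y\ge c_T^4(\gamma T)^2/r^3$.*

*Proof.* For the first part, use fixed mode with $J=r^2/(\gamma T)$, or doubling mode.

For the second, (2) and Theorem 2 give $r+\rho y\ge2c_T\Psi$ for all $\rho\in[1,T/\gamma]$. Taking $\rho=T/\gamma$ yields $y\ge c_T\gamma$. If $r\le c_T\gamma\sqrt T$, let $\rho=(r/(c_T\sqrt{\gamma T}))^4\in[1,\gamma^2]$. When $\rho\le T/\gamma$, we get $r+\rho y\ge2r$. When $\rho>T/\gamma$, we have $r/\rho\le c_T\gamma\le y$. In both cases $y\ge r/\rho$, which is the claim. ∎

When $\gamma$ is polynomially smaller than $T^{1/4}$, the tradeoff has a jump. Up to logarithmic factors, the necessary violation falls from $\sqrt T/\gamma$ to $\gamma$ as the permitted regret crosses $\gamma\sqrt T$.

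## 5 | PRACTICAL CONSIDERATIONS

### 5.1 | Continuous domains

Let $\mathcal X\subseteq[0,1]^p$ be compact. Suppose the functions are independent GPs on the cube with Hölder continuous means and kernels, and the constraint kernels have strictly positive values. This covers squared exponential and Matérn priors.

**Proposition 1.** *(Continuous Domains) Algorithm 1, applied to a suitable finite subproblem, satisfies (10) and (11) for the original problem. Here $B=O(\sqrt{\log T})$, and $L$ and $M$ do not depend on $T$. The map $\theta\mapsto\mathcal W(\theta)$ need not be continuous.*

*Proof.* Choose $h_i$ on the cube as after Lemma 1, and put $\delta=1/T$. By Kolmogorov's continuity theorem, $f$, $g_i$ and $g_i/h_i$ have square-integrable Hölder norms for some exponent. So we can partition the cube into $T^{O(1)}$ cells on which all these functions oscillate by at most $\delta$, with probability at least $1-T^{-2}/2$. Include this event in $\mathcal E$.

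We may also require that increments within a cell have prior standard deviation at most $\delta$. Then every $\sigma_S$ oscillates by at most $\delta$ on each cell. Estimating $v(x)$ by the posterior mean at the center of its cell gives Assumption 2 with $B=O(\sqrt{\log T})$.

Call two designs equivalent if their sets $\{\theta\}\times\mathcal W(\theta)$ meet the same cells. Keep one design from each class, and keep one admissible $w$ for each cell that it meets. Denote the quantities of this finite subproblem by primes. It satisfies Assumption 1 by the proof of Lemma 1.

On $\mathcal E$, kept designs have $F\le F'+\delta$ and $G\le G'+\delta$. Since $\delta\le u_{j_{\max}}$, certified designs remain feasible, and the violation bound $2Mu_j$ becomes $3Mu_j$.

Conversely, every design $\theta$ has a kept representative with $F'\le F(\theta)+\delta$ and $G'\le G(\theta)+\delta$. If the original problem is feasible and the subproblem is not, then $0<\min G'\le\delta$. By (7), this case adds $O(H)$ to $\mathbb ER_T$ and $O(mH)$ to $\mathbb EV_T$. If both are feasible, then $F^\star\ge\phi'(\delta)-\delta$. The regret increases by at most $T(\phi'(0)-\phi'(\delta)+2\delta)$, whose expectation is $O(H)$ by (7). ∎

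### 5.2 | Deterministic functions

Theorem 1 needs only one random scalar in the problem data. On a finite $\mathcal X$, let $f$ and $g_i^0$ be fixed functions with RKHS norm at most 1 and $k_v(x,x)\le1$. Impose the constraints $g_i^0\le b$, where $b$ is uniform on $[-1,1]$ and is revealed to the algorithm. Assumption 1 holds with $h_i=1$ and $L=1/2$.

Estimate $f$ and $g_i^0$ by GP regression on the latest batch alone. The error is a bias of at most $\sigma_S$ plus a centered normal variable of variance at most $\sigma_S^2$ [21]. There are at most $T$ nonempty batches, so a union bound gives Assumption 2 with $B\lesssim\sqrt{\log(m|\mathcal X|T)}$. Thus (10) and (11) hold for every such problem, on average over its right-hand side.

### 5.3 | Choice of mode and computational cost

Fixed mode uses the weight only through $J=\sqrt{\rho/L}$. Doubling mode does not use it at all, so its guarantee holds for every $\rho$ simultaneously. Neither mode needs the threshold at which the penalty becomes exact. By (7), the average slope of the value function is at most $2H$, and this is the only sensitivity bound that the proofs use.

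Our results count function evaluations. Each batch solves a D-optimal design problem with linear costs, and we assume that it is solved exactly. We make no claim about the time this takes.

## 6 | CASE STUDIES

Both examples are analytical.

### 6.1 | A linear problem on which CARBO pays the full weight

Let $\Theta=[0,1]$, with no disturbance. Take the known objective $f(\theta)=-\theta$ and the constraint $g(\theta)=\theta-b$, where $b\sim\mathcal N(0,1)$. Let $\hat b_{t-1}$ be the posterior mean of $b$ before iteration $t$. For $\rho>1$ and any exploration parameters $\beta_t\ge0$, CARBO selects the projection of $\hat b_{t-1}+\sqrt{\beta_t/t}$ onto $[0,1]$.

Given $b\in[0,1/2]$ and $t\ge2$, the error $\hat b_{t-1}-b$ has law $\mathcal N(-b/t,(t-1)/t^2)$. It exceeds $1/(2\sqrt t)$ with probability at least $0.1$, so $\mathbb EV_T\gtrsim\sqrt T$. In this problem the gain in objective never exceeds the violation. CARBO therefore has

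$$\mathbb ER_{EP,T}(\rho)\ge(\rho-1)\,\mathbb EV_T\gtrsim(\rho-1)\sqrt T$$

for every choice of confidence widths. Here $\gamma=\log(1+T)$, and doubling mode attains $\tilde O(\sqrt T+\rho)$. So the improvement in Theorem 2 cannot be obtained by a sharper analysis of CARBO.

### 6.2 | Squared exponential and Matérn priors

For squared exponential priors on $[0,1]^p$, one has $\gamma=O(\log^{p+1}T)$ [2]. By Proposition 1, doubling mode gives

$$\mathbb ER_{EP,T}(\rho)=O\big((\sqrt T+\rho)\log^{p+4}T\big)\quad\text{for all }\rho\ge0.$$

The weight, which multiplies $\sqrt T$ in Ref. [1], now multiplies only a power of $\log T$.

For Matérn priors of smoothness $\nu>1/2$, one has $\gamma=\tilde O(T^{p/(2\nu+p)})$ [22]. For $\rho\ge1$, fixed mode with $J=\sqrt\rho$ gives

$$\mathbb ER_{EP,T}(\rho)=\tilde O\big(\rho^{1/4}T^{(\nu+p)/(2\nu+p)}+\rho T^{p/(2\nu+p)}\big).$$

## 7 | CONCLUSIONS AND FUTURE WORK

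We have determined, up to logarithmic factors, how the optimal penalty-based robust-regret depends on the weight, the horizon, the information gain, and the uncertainty in the constraint level. Linear growth in the weight is unavoidable only up to $\rho\approx L$. Above that scale, experiments at certified designs reduce the growth of the $\sqrt T$ term to a fourth root, and eventually stop it.

The lower bounds concern the worst prior with a given information gain, so a particular kernel may admit better rates. Finding the exact tradeoff for a fixed Matérn prior remains open. It would also be useful to remove the logarithmic gap and to replace the exact batch design by a fast approximation.
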